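# Online Stochastic Optimization with an Aggregate Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online optimization with multiple budget constraints when arrivals are non-stationary and the prior estimate is inaccurate. Jiang, Li and Zhang prove a regret bound of $O(\sqrt T+W_T)$, where $W_T$ adds up the Wasserstein errors of the $T$ periods. We show that, up to a logarithm, only the error of the *total* matters. Let $\Delta_T$ be the error of the estimated dual function after summation over time. It is always $O(W_T)$, and it can vanish when $W_T$ is linear in $T$. We give a policy that knows neither quantity and has regret
$$O\Big(\min\Big\{\sqrt T+W_T,\ (\sqrt T+\Delta_T)\log\Big(e+\frac{T}{\sqrt T+\Delta_T}\Big)\Big\}\Big).$$
A matching lower bound for $\Delta_T\ge\sqrt T$ shows that the logarithm is necessary. The key step is a guarantee that holds for every request sequence, in every order, and uses no information about timing. It also yields bounds when only shifted samples are available, or no estimate at all.

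## 1. Introduction

A decision maker holds $m$ budgets and serves $T$ requests in sequence. Request $t$ shows a concave reward function and $m$ convex consumption functions, and an irrevocable action is then taken. The goal is to earn nearly as much as the best feasible allocation in hindsight. Online linear programming and quantity-based network revenue management are special cases.

Jiang, Li and Zhang (2025), henceforth JLZ, draw request $t$ from an unknown distribution $\mathcal P_t$ for which an estimate $\hat{\mathcal P}_t$ is given. Their informative gradient descent algorithm (IGD) computes a spending plan from the estimates and tracks it. Their main result, Theorem 3 of the arXiv version, bounds its regret by $O(\sqrt T+W_T)$, where $W_T=\sum_t\mathcal W(\mathcal P_t,\hat{\mathcal P}_t)$. No better bound in terms of $T$ and $W_T$ alone is possible.

However, $W_T$ charges every period separately. If a demand peak is predicted correctly but comes early, $W_T$ can be linear in $T$, and so can the regret of IGD. We show that this loss is avoidable.

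### 1.1. Main Results and Contributions

We first consider a decision maker who has only a forecast of the total dual function, with unknown uniform error $D$ (Section 3). Our *price averaging* algorithm loses $O(D\log(e+T/D))$ for $D\ge1$ on every request sequence (Theorem 1). It averages the best responses to all nearly optimal prices, and it recomputes this set of prices only after observing a loss. Each such loss forces the set of nearly optimal prices to grow geometrically, so there are few recomputations.

For the model of JLZ (Section 4), we combine price averaging with IGD and obtain the bound in the abstract (Theorem 3). This is our main result. For fixed problem constants it is never worse than theirs, and it can be $O(\sqrt T\log T)$ when theirs is linear. We also prove the lower bound
$$\Omega\big(\sqrt T+\min\{W_T,\ \Delta_T\log(e+T/\Delta_T)\}\big)$$
(Theorem 2). The two bounds match if $\Delta_T\ge\sqrt T$ or $W_T\le\sqrt T$. Elsewhere they differ by a factor $O(\log T)$, which we do not remove.

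Without any estimate (Section 5), we replace the non-stationarity budget of JLZ by a smaller quantity in which deviations cancel over time, at the cost of logarithmic factors. Section 6 treats forecasts built from samples.

### 1.2. Other Related Literature

Later Wasserstein guarantees keep the per-period sum. Balseiro et al. (2023a) obtain regret $\tilde O(\sqrt T+W_T)$ for one resource from one sample per period. Wang and Jiang (2026) study first-price auctions, and Yang et al. (2026) study welfare maximization.

Another line of work reduces the data needed when samples come from the true distributions. Ghuge et al. (2025) show that one sample per period suffices with many resources, and Faw et al. (2026) make the budget requirement nearly optimal. Feng et al. (2026) and Xu et al. (2026) obtain polylogarithmic regret under further assumptions. Teng and Wang (2026) learn prices that work in any arrival order.

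Closest in spirit are guarantees based on aggregate errors. Lavastida et al. (2021) use the $\ell_1$ error of type counts in matching. Cheung and Lyu (2025), in the version discussed in Section 6.3 of JLZ, use an aggregate discrepancy maximized over all decision rules. Both measures behave like total variation, so a tiny shift of all rewards can make them linear in $T$. Yang and Yu (2024) study online metric matching with the transport cost between predicted and realized requests as the error. In high dimension, sampling noise alone makes that cost much larger than $\sqrt T$. To our knowledge, no earlier result gives regret nearly linear in $\Delta_T$, or in $T$ times the Wasserstein distance between the time-averaged distributions.

Several of our tools are borrowed.

- Averaging best responses is a localized Steiner point. Its stability, proved through the divergence theorem, is central to convex body chasing (Bubeck et al. 2020, Argue et al. 2020, Sellke 2020).
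- Counting phases by volume appears in Argue et al. (2019). Our determinant exchange is the one used for barycentric spanners (Awerbuch and Kleinberg 2008).
- Tracking the hindsight value of the current state follows Vera and Banerjee (2021).
- Alternating between algorithms with growing loss allowances is classical (Azar et al. 1993).

## 2. Problem Formulation

Request $t$ has a parameter $\theta_t\in\Theta$. The hindsight problem is
$$R_T^*=\max\Big\{\sum_{t=1}^Tf(x_t;\theta_t):\ \sum_{t=1}^Tg(x_t;\theta_t)\le c,\ x_t\in\mathcal X\Big\},$$
where $g=(g_1,\dots,g_m)$ and $\mathcal X\subset\mathbb R^k$ is compact and convex. A policy chooses $x_t$ after seeing $\theta_1,\dots,\theta_t$ and must respect the budgets.

### 2.1. Assumptions and Notation

We keep the conditions of JLZ and make explicit the normalization $f(0;\theta)=0$ used in their proofs.

**Assumption 1.** For every $\theta\in\Theta$ and every $i$:

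(a) $f(\cdot;\theta)$ is continuous and concave, with values in $[-1,1]$.

(b) $g_i(\cdot;\theta)$ is continuous and convex, with values in $[0,1]$.

(c) $0\in\mathcal X$, $f(0;\theta)=0$ and $g(0;\theta)=0$.

(d) $f(x;\theta)\le q\,g_i(x;\theta)$ whenever $g_i(x;\theta)>0$, for a known $q>0$.

All functions and selections of optimizers are taken to be measurable. Without loss of generality $c\in[0,T]^m$. Put $\Omega=[0,q]^m$ and $b=2+mq$, and write $\|\cdot\|$ for the supremum norm on $\Omega$. For $p\in\mathbb R^m$, let
$$h(p;\theta)=\max_{x\in\mathcal X}\{f(x;\theta)-p^\top g(x;\theta)\},\qquad h_t=h(\cdot;\theta_t),\qquad H=\sum_{t=1}^Th_t,$$
and let $x_t(p)$ attain $h_t(p)$. Each $h_t$ is convex, nonincreasing and 1-Lipschitz in each coordinate. It maps $\Omega$ into $[0,1]$, and $\nabla h_t(p)=-g(x_t(p);\theta_t)$ almost everywhere.

Our bounds use the functions
$$\Lambda(d)=\log(e+qT/d),\qquad \phi(d)=d\,\Lambda(d).$$
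The function $\phi$ is increasing and concave, and $\phi(ad)\le a\phi(d)$ for $a\ge1$. The notation $O(\cdot)$ hides factors depending only on $m$ and $q$.

### 2.2. Performance Measure

Let $R_T$ be the reward of a policy. Section 3 bounds the gap $R_T^*-R_T$ on every sequence. From Section 4 on, the $\theta_t\sim\mathcal P_t$ are independent. The regret over a class $\Xi$ is then $\sup_{\mathcal P\in\Xi}\mathbb E[R_T^*-R_T]$, where $\mathcal P=(\mathcal P_1,\dots,\mathcal P_T)$. Proofs are in the appendix.

## 3. Aggregate Forecast and Price Averaging

In this section the requests are arbitrary. The decision maker is given a continuous function $\hat H:\Omega\to\mathbb R$ and does not know its error $D=\|\hat H-H\|$. Reordering the requests leaves $D$ unchanged.

### 3.1. Hindsight Upper Bound and Dual Problem

As in JLZ, our policies compute a *virtual* action $\tilde x_t$. They play it if the remaining budgets allow, and play $0$ otherwise. Write $\tilde f_t=f(\tilde x_t;\theta_t)$ and $\tilde g_t=g(\tilde x_t;\theta_t)$, and define
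$$F_t(p)=c^\top p+\sum_{r\le t}(\tilde f_r-p^\top\tilde g_r)+\sum_{r>t}h_r(p),\qquad v_t=\min_\Omega F_t .$$
This is the dual of the hindsight problem in which the first $t$ actions are fixed and excess consumption costs $q$ per unit.

The function $F_t$ depends on the future. In contrast,
$$\hat F_t=F_t+\hat H-H,\qquad \hat v_t=\min_\Omega\hat F_t$$
are known after period $t$, because the future terms cancel. They satisfy $\|\hat F_t-F_t\|=D$ and $|\hat v_t-v_t|\le D$.

**Lemma 1.** *Each $F_t$ is convex and $T$-Lipschitz in each coordinate, and $0\le F_{t-1}-F_t\le b$ on $\Omega$. Moreover,*
$$R_T^*-R_T\le v_0-R_T\le \hat v_0-\hat v_T+2D+mq. \tag{1}$$

It therefore suffices to keep the observable value $\hat v_t$ from falling.

### 3.2. Main Algorithm and Regret Analysis

Let $S\subseteq\Omega$ be compact and convex with volume $|S|>0$. Let $\|\cdot\|_S$ be the norm on $\mathbb R^m$ with unit ball $S-S$. For a convex function $F$, define its average tangent
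$$A_SF(p)=\frac1{|S|}\int_S\big[F(u)+\nabla F(u)^\top(p-u)\big]\,du .$$
Suppose that in periods $r=s+1,\dots,t$ we choose
$$\tilde x_r=\frac1{|S|}\int_Sx_r(u)\,du. \tag{2}$$
Jensen's inequality gives $\tilde f_r-p^\top\tilde g_r\ge A_Sh_r(p)$ for $p\ge0$. Convexity gives $h_r\ge A_Sh_r$ for $r>t$. Since $A_S$ is additive and fixes affine functions,
$$F_t\ge A_SF_s\quad\text{on }\Omega. \tag{3}$$
The right side does not depend on the order of the remaining requests. The next lemma bounds it when $S$ is approximately a sublevel set.

**Lemma 2.** *Let $F:\mathbb R^m\to\mathbb R$ be convex, with minimum $v$ over $\Omega$ attained at $p^*$. Put $K(\lambda)=\{p\in\Omega:F(p)\le v+\lambda\}$. If $K(\tau)\subseteq S\subseteq K(\tau+\eta)$ with $\tau>0$ and $\eta\ge0$, then*
$$A_SF(p)\ge v-m(\tau+\eta)-m\eta\,\|p-p^*\|_S\qquad\text{for all }p\in\Omega.$$

The forecast identifies such a set with $\eta=4D$. If the set is never changed, the lemma gives a loss of $O(\tau+D+DT/\tau)$, which is at best of order $\sqrt{TD}$. But the lemma also shows that a large loss requires a new minimizer far outside $S$. Our algorithm waits for such a loss and then recomputes $S$.

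> **Algorithm 1 (Price Averaging).** Input: $\hat H$.
>
> In round $j=0,1,\dots$, set $d_j=2^jb$ and run $\lfloor m\Lambda(d_j)\rfloor+1$ consecutive phases with tolerance $d_j$. Stop after period $T$.
>
> A *phase with tolerance $d$* that starts after period $s$ runs as follows.
>
> 1. Set $\tau=200m^3d$ and $S=\operatorname{conv}\{p\in\Omega:\hat F_s(p)\le\hat v_s+\tau+2d\}$.
> 2. In each period, use the virtual action (2).
> 3. The phase is *complete* after the first period $t$ with $\hat v_s-\hat v_t\ge2m\tau$.

By continuity of $\hat F_s$, the set $S$ is compact and has positive volume.

**Proposition 1.** *Let $d\ge\max\{D,b\}$. After any history of virtual actions, at most $m\Lambda(d)$ consecutive phases with tolerance $d$ can be completed.*

Thus a round with $d_j\ge D$ lasts to the end of the horizon. Summing the losses of the rounds gives our first theorem.

**Theorem 1.** *Under Assumption 1, for every request sequence and every continuous $\hat H$, Algorithm 1 satisfies*
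$$R_T^*-R_T\le v_0-R_T\le6500\,m^5\,(D+b)\log\Big(e+\frac{qT}{D+b}\Big).$$

The algorithm is deterministic, so the theorem also covers an adversary who reacts to its decisions.

## 4. Non-stationary Environment with Prior Estimate

We now return to independent requests with estimates $\hat{\mathcal P}_t$. Let $\bar h_t$ and $\hat h_t$ be the means of $h(\cdot;\theta)$ under $\mathcal P_t$ and $\hat{\mathcal P}_t$, respectively.

### 4.1. Aggregate Measure of Deviation

Following JLZ, let $\mathcal W(\mathcal Q,\mathcal Q')$ be the infimum of $\mathbb E\rho(\theta,\theta')$ over couplings of $\mathcal Q$ and $\mathcal Q'$, where
$$\rho(\theta,\theta')=\sup_{x\in\mathcal X}\|(f,g)(x;\theta)-(f,g)(x;\theta')\|_\infty .$$
We compare their measure with the *aggregate deviation* $\Delta_T$:
$$W_T=\sum_{t=1}^T\mathcal W(\mathcal P_t,\hat{\mathcal P}_t),\qquad \Delta_T=\Big\|\sum_{t=1}^T(\bar h_t-\hat h_t)\Big\|.$$

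**Lemma 3.** *The means of $h(\cdot;\theta)$ under $\mathcal Q$ and $\mathcal Q'$ differ by at most $b\,\mathcal W(\mathcal Q,\mathcal Q')$ on $\Omega$. Consequently,*
$$\Delta_T\le bT\,\mathcal W\Big(\frac1T\sum_t\mathcal P_t,\ \frac1T\sum_t\hat{\mathcal P}_t\Big)\le bW_T .$$

The two measures can be far apart. Consider the linear model
$$m=q=1,\qquad\mathcal X=\Theta=[0,1],\qquad f(x;\theta)=\theta x,\qquad g(x;\theta)=x, \tag{4}$$
with $c=T/2$. Let the estimate predict reward $1/2$ in the first half and $1$ in the second, and let the halves arrive in the opposite order. Then $W_T=T/2$ and $\Delta_T=0$.

Here the plan of IGD spends nothing in the first half. Its price then rises by $1/\sqrt T$ per accepted unit, so it accepts at most $\sqrt T+1$ units of reward $1$. It loses $T/4-O(\sqrt T)$, whereas Algorithm 1 loses $O(\log T)$.

Define $\Xi(W,\Delta)=\{\mathcal P:W_T\le W,\ \Delta_T\le\Delta\}$. We first state what no policy can improve.

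**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For all $T\ge10$ and $W,\Delta\in[0,T]$, there are a budget and a prior estimate in model (4) for which every policy, possibly randomized, has regret over $\Xi(W,\Delta)$ at least*
$$c_0\big(\sqrt T+\min\{W,\ \Delta\log(e+T/\Delta)\}\big).$$
*For $\Delta=0$ the minimum is read as zero.*

Taking $\Delta=W$ gives the lower bound of JLZ, and the $\sqrt T$ term goes back to Arlotto and Gurvich (2019). The new part is the logarithm. It arises because one allowance $\Delta$ can hide independent errors at many reward scales, and the policy pays at each scale.

### 4.2. Price Averaging with Prior Estimate

Algorithm 1 with $\hat H=\sum_t\hat h_t$ already achieves the aggregate bound. To retain the $W_T$ bound as well, we interleave it with a restartable version of IGD.

A *gradient stage* that starts after period $s$ sets $c_s=c-\sum_{r\le s}\tilde g_r$. It then finds a minimizer $\hat p$ of $c_s^\top p+\sum_{t>s}\hat h_t(p)$ over $\Omega$. By first-order optimality and the sum rule for subgradients, there are $\gamma_t\in-\partial\hat h_t(\hat p)\subseteq[0,1]^m$ with
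$$\Big(c_s-\sum_{t>s}\gamma_t\Big)^\top(p-\hat p)\ge0\qquad\text{for all }p\in\Omega. \tag{5}$$
Starting from $p_{s+1}=0$, the stage uses
$$\tilde x_t=x_t(p_t),\qquad p_{t+1}=\Pi_\Omega\Big(p_t+\frac q{\sqrt T}(\tilde g_t-\gamma_t)\Big),$$
where $\Pi_\Omega$ is the Euclidean projection.

> **Algorithm 2 (Price Averaging with Prior Estimate).**
>
> Run Algorithm 1 with $\hat H=\sum_t\hat h_t$, but begin each round $j$ with a gradient stage. End that stage as soon as $\hat v_t$ has fallen by at least $B_j=m^5\phi(d_j)$ since the stage began. Then run the phases of round $j$.

### 4.3. Regret Analysis

The first lemma controls the sampling noise in $H$.

**Lemma 4.** *For any $n$ independent requests, $\mathbb E\big\|\sum_{t=1}^n(h_t-\mathbb Eh_t)\big\|\le C_0b\sqrt{mn}$, where $C_0$ is an absolute constant.*

The second adapts the analysis of JLZ to an arbitrary starting state.

**Lemma 5.** *Let $s\le T$ be a stopping time. A gradient stage that starts after $s$ and is never interrupted satisfies*
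$$v_s-v_T\le mq\sqrt T+2bW_T+M$$
*for a random variable $M$ with $\mathbb EM^2\le T$.*

We can now state the main result.

**Theorem 3.** *Under Assumption 1, the regret of Algorithm 2 over $\Xi(W,\Delta)$ is at most*
$$C\min\Big\{b\sqrt{mT}+bW+m^5\phi(b),\ \ m^5\phi\big(\Delta+b\sqrt{mT}\big)\Big\}$$
*for an absolute constant $C$. In particular, it is*
$$O\Big(\min\Big\{\sqrt T+W,\ (\sqrt T+\Delta)\log\Big(e+\frac T{\sqrt T+\Delta}\Big)\Big\}\Big).$$

Algorithm 2 uses neither $W$ nor $\Delta$. Its regret is sublinear whenever $\Delta=o(T)$, however large $W$ is. For $\sqrt T\le\Delta\le W\le T$, Theorems 2 and 3 identify the minimax rate as
$$\Theta\big(\min\{W,\ \Delta\log(e+T/\Delta)\}\big).$$
Once the total is forecast, accurate knowledge of timing is therefore worth at most a logarithmic factor in the worst case.

## 5. Non-stationary Environment Without Prior Estimate

Let $\bar{\mathcal P}=\frac1T\sum_t\mathcal P_t$ and $\bar h=\frac1T\sum_t\bar h_t$. With no estimate, Theorem 5 of JLZ gives regret $O\big(\sqrt T+\sum_t\mathcal W(\mathcal P_t,\bar{\mathcal P})\big)$. We use instead
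$$\Gamma_T=\max_{t\le T}\Big\|\sum_{r\le t}(\bar h_r-\bar h)\Big\|\le b\sum_t\mathcal W(\mathcal P_t,\bar{\mathcal P}),$$
where the inequality follows from Lemma 3.

The past now serves as the forecast. Play $0$ in period 1, and split the other periods into blocks $I_j=\{2^j+1,\dots,\min(2^{j+1},T)\}$ of sizes $n_j$, for $0\le j<\log_2T$. On $I_j$, run Algorithm 1 with horizon $n_j$, budget $n_jc/T$ and forecast $\hat H_j=n_j2^{-j}\sum_{r\le2^j}h_r$.

**Theorem 4.** *Under Assumption 1 and for $T\ge2$, this policy satisfies*
$$\mathbb E[R_T^*-R_T]=O\big(\sqrt T\log T+\Gamma_T\log^2T\big).$$

This bound can exceed that of JLZ by logarithmic factors, but it can also be polynomially smaller. If the distributions repeat with an unknown period $\kappa$ dividing $T$, then $\Gamma_T\le\kappa$ and the regret is $\tilde O(\sqrt T+\kappa)$. The bound of JLZ can be linear on such inputs. Balseiro et al. (2023b) obtain $O(\sqrt{\kappa T})$ in a periodic model that also allows dependence within a cycle.

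## 6. Extensions and Discussions

### 6.1. Samples Without Time Stamps

Suppose we hold $N$ independent samples $\hat\theta_i\sim\mathcal Q_i$, and let $\bar{\mathcal Q}=\frac1N\sum_i\mathcal Q_i$.

**Corollary 1.** *Algorithm 1 with $\hat H=\frac TN\sum_ih(\cdot;\hat\theta_i)$ satisfies*
$$\mathbb E[R_T^*-R_T]=O\Big(\phi\big(\sqrt T+T/\sqrt N+T\,\mathcal W(\bar{\mathcal P},\bar{\mathcal Q})\big)\Big).$$
*This holds even if an adversary sees all samples and realized requests and then chooses the arrival order.*

For $N=T$, this extends the $\tilde O(\sqrt T+W_T)$ bound of Balseiro et al. (2023a) to several resources. It also replaces their sum of per-period shifts by the shift of the average.

### 6.2. Remaining Questions

Three questions remain open. The first is the logarithmic gap when $\Delta<\sqrt T<W$. The second is the right dependence on $m$, since we have not optimized the factor $m^5$ and our lower bound uses one resource. The third is computation. Algorithm 1 minimizes a possibly nonconvex function and integrates over a convex body in $\mathbb R^m$, and we make no claim about its running time.

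## Appendix A. Proofs of Section 3

### A1. Proof of Lemma 1

The function $F_t$ is $c^\top p$ plus $T$ convex functions whose coordinate slopes lie in $[-1,0]$. Its own slopes therefore lie in $[c_i-T,c_i]\subseteq[-T,T]$. On $\Omega$,
$$F_{t-1}(p)-F_t(p)=h_t(p)-\tilde f_t+p^\top\tilde g_t\in[0,b].$$
Weak duality gives $R_T^*\le v_0$.

Let $G_{it}=\sum_{r\le t}\tilde g_{ir}$. If the virtual action in period $t$ is blocked, some resource $i$ has $\tilde g_{it}>0$ and $G_{it}>c_i$. By Assumption 1(d), the forgone reward is at most $q\tilde g_{it}$. For each $i$, the sum of $\tilde g_{it}$ over the periods with $G_{it}>c_i$ is at most $(G_{iT}-c_i)^++1$. Hence
$$R_T\ge\sum_t\tilde f_t-q\sum_i(G_{iT}-c_i)^+-mq=v_T-mq.$$
Together with $|\hat v_t-v_t|\le D$, this proves (1). ∎

### A2. Proof of Lemma 2

Let $G=F-v-\tau-\eta$, so that $-(\tau+\eta)\le G\le0$ on $S$. Fix $p\in\Omega$. The vector field $u\mapsto G(u)(p-u)$ is Lipschitz on $S$, with divergence $\nabla G(u)^\top(p-u)-mG(u)$. Let $\nu(u)$ be the outer unit normal of $S$, which exists almost everywhere on $\partial S$. The divergence theorem gives
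$$|S|\,A_SG(p)=(m+1)\int_SG+\int_{\partial S}G(u)\,(p-u)^\top\nu(u). \tag{6}$$

Where $(p-u)^\top\nu(u)\le0$, the boundary integrand is nonnegative. Suppose instead that $(p-u)^\top\nu(u)>0$. The points $u+\epsilon(p-u)$ with $0<\epsilon\le1$ then lie in $\Omega\setminus S$, and hence outside $K(\tau)$. By continuity, $G(u)\ge-\eta$. In both cases the integrand is at least $-\eta\,[(p-u)^\top\nu(u)]^+$.

Write $p-p^*=\beta(a-a')$ with $\beta=\|p-p^*\|_S$ and $a,a'\in S$. Every $z\in S$ satisfies $(z-u)^\top\nu(u)\le0$. Applying this to $p^*$ and then to $a$ gives
$$(p-u)^\top\nu(u)\le\beta(a-a')^\top\nu(u)\le\beta(u-a')^\top\nu(u).$$
The last expression is nonnegative. By the divergence theorem, its integral over $\partial S$ is $\beta m|S|$.

Thus (6) yields $A_SG(p)\ge-(m+1)(\tau+\eta)-m\eta\beta$. Adding $v+\tau+\eta$ finishes the proof. ∎

### A3. Proof of Proposition 1

Let $p_t^*$ minimize $F_t$ on $\Omega$, and let $K_t(\lambda)=\{p\in\Omega:F_t(p)\le v_t+\lambda\}$. By convexity,
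$$p_t^*+\frac{\lambda}{\lambda'}\big(K_t(\lambda')-p_t^*\big)\subseteq K_t(\lambda)\qquad\text{for }0<\lambda\le\lambda'. \tag{7}$$
For a convex body $K$, define
$$J(K)=\max\{|\det(z_1,\dots,z_m)|:z_1,\dots,z_m\in K-K\}.$$
This quantity is positive, monotone under inclusion, invariant under translation, and homogeneous of degree $m$.

Put $\bar\tau=3m^2\tau$. We show that a complete phase, covering periods $s+1,\dots,t$, satisfies
$$J(K_t(\bar\tau))\ge e\,J(K_s(\bar\tau)). \tag{8}$$

**Step 1: the minimizer moves far.** Since $D\le d$, the set $\{p\in\Omega:\hat F_s(p)\le\hat v_s+\tau+2d\}$ contains $K_s(\tau)$ and lies in the convex set $K_s(\tau+4d)$. The same is then true of its convex hull $S$.

By Lemma 1, $\hat v$ falls by at most $b\le d$ per period. Hence $2m\tau\le\hat v_s-\hat v_t\le2m\tau+d$, and so
$$2m\tau-2d\le v_s-v_t\le2m\tau+3d\le3m\tau. \tag{9}$$
Let $z=p_t^*-p_s^*$. Evaluate (3) at $p_t^*$ and apply Lemma 2 with $\eta=4d$. This gives
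$$2m\tau-2d\le m(\tau+4d)+4md\,\|z\|_S .$$
Therefore $\|z\|_S\ge(\tau-6d)/(4d)\ge25m^3$. By (7), $S$ contains a translate of $K_s(\bar\tau)/(3m^2)$. It follows that
$$\|z\|_{K_s(\bar\tau)}\ge\frac{\|z\|_S}{3m^2}\ge8m .$$

**Step 2: the sublevel set grows.** Let $z_1,\dots,z_m$ attain $J(K_s(\bar\tau))$, and write $z=\sum_i\alpha_iz_i$. The triangle inequality gives $\sum_i|\alpha_i|\ge8m$, so some $|\alpha_i|\ge8$.

Since $F_t\le F_s$, inequality (9) shows that $K'=K_t(\bar\tau+3m\tau)$ contains $K_s(\bar\tau)$. It also contains $p_t^*$. Thus $z,z_1,\dots,z_m\in K'-K'$. Replacing $z_i$ by $z$ in the determinant gives $J(K')\ge8J(K_s(\bar\tau))$.

On the other hand, (7) gives
$$J(K')\le(1+1/m)^mJ(K_t(\bar\tau))\le e\,J(K_t(\bar\tau)).$$
Since $8/e>e$, this proves (8).

**Step 3: the growth is bounded.** Lemma 1 implies $K_s(mqT)=\Omega$ for every $s$. Since $\bar\tau\ge md$, inclusion (7) gives
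$$e^{-m\Lambda(d)}J(\Omega)\le J(K_s(\bar\tau))\le J(\Omega).$$
So (8) can hold for at most $m\Lambda(d)$ consecutive phases. ∎

### A4. Proof of Theorem 1

Let $B_j=m^5\phi(d_j)$, and note that $B_{j+1}\le2B_j$. Since $\Lambda\ge1$, we have $\Lambda(2^{-i}d)\le(1+i)\Lambda(d)$, and thus $B_{j-i}\le(1+i)2^{-i}B_j$. Because $\sum_{i\ge0}(1+i)2^{-i}=4$, every $x>0$ satisfies
$$\sum_{j:B_j\le x}B_j\le4x,\qquad\sum_{j:B_j>x}\frac1{B_j}\le\frac4x. \tag{10}$$

A phase in round $j$, complete or not, lowers $\hat v$ by at most $2m\tau+b\le401m^4d_j$. The round has at most $2m\Lambda(d_j)$ phases, so they lower $\hat v$ by at most $802B_j$. For later use we allow $804B_j$ per round.

Let $j^*$ be the last round that starts. By Proposition 1, no round with $d_j\ge D$ is finished. Hence $d_{j^*}\le\max\{b,2D\}$, and $B_{j^*}\le2m^5\phi(D+b)$. By (1) and (10),
$$v_0-R_T\le804\sum_{j\le j^*}B_j+2D+mq\le6500\,m^5\phi(D+b). \tag{11}$$
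This is the claimed bound. ∎

## Appendix B. Proofs of Section 4

### B1. Proof of Lemma 3

For $p\in\Omega$, the objectives defining $h(p;\theta)$ and $h(p;\theta')$ differ by at most $(1+mq)\rho(\theta,\theta')$ at every $x$. So do their maxima. Integrating against a coupling and taking the infimum proves the first claim.

Applying that claim to the two time averages gives the first inequality. An average of per-period couplings is a coupling of the averages, which gives the second. ∎

### B2. Proof of Theorem 2

It suffices to construct one instance for each of the two terms. Call a request *high* if $\theta_t>1/2$. Both instances have at most $c$ high requests and at least $c$ requests of reward $1/2$. Hence $R_T^*=c/2+\sum_t(\theta_t-1/2)^+$.

Let $\ell=c-\sum_tx_t\ge0$ be the unused budget, and let $e_t=|x_t-\mathbf 1\{\theta_t>1/2\}|$. Then
$$R_T^*-R_T=\frac\ell2+\sum_t\Big|\theta_t-\frac12\Big|\,e_t. \tag{12}$$
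If budget $y$ remains after period $s$ and $Y$ high requests are still to come, the triangle inequality gives
$$\ell+\sum_{t>s}e_t\ge|y-Y|. \tag{13}$$

**The $\sqrt T$ term.** Let $c=n=\lfloor T/2\rfloor$ and $\hat{\mathcal P}=\mathcal P$. The first $T-n$ rewards are $1/2$, and the others are independent and uniform on $\{0,1\}$. At $s=T-n$, the count $Y$ is $\mathrm{Bin}(n,1/2)$ and independent of $y$. By (12) and (13), the regret is at least $\frac12\mathbb E|y-Y|\ge\frac12\mathbb E|Y-n/2|$, which is of order $\sqrt T$.

**The second term.** If $\Delta<1$ or $W<2$, this term is $O(\log T)$ and is already covered. Otherwise define the positive integers
$$n=\Big\lfloor\min\Big\{\Delta,\frac W2,\frac T{10}\Big\}\Big\rfloor,\qquad L=\Big\lfloor\min\Big\{\frac W{2n},\log_2\frac T{5n}\Big\}\Big\rfloor .$$
For $k=1,\dots,L$, let $w_k=2^{k-L-2}$ and $n_k=2^{L-k}n$, so that $n_kw_k=n/4$. Put $N=\sum_kn_k$ and $c=2N$, and note that $N\le T/5$.

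Each sign vector $\xi\in\{-1,1\}^L$ defines a deterministic sequence. It begins with $2N$ rewards equal to $1/2$. Blocks $k=1,\dots,L$ follow, and block $k$ consists of $n_k$ copies of the triple
$$\Big(\frac12+\xi_kw_k,\ \ \frac12+\xi_kw_k,\ \ \frac12-2\xi_kw_k\Big).$$
The last $T-5N$ rewards are $0$. All rewards lie in $[0,1]$, and at most $2N$ are high. The prior estimate is the sequence with all signs equal to $1$.

*Every sequence belongs to $\Xi(W,\Delta)$.* First, $W_T\le\sum_k8n_kw_k=2Ln\le W$.

Next, $h(p;\theta)=(\theta-p)^+$ in model (4). With $u=p-1/2$, the two versions of a triple of scale $w$ have dual functions that differ by
$$\psi_w(u)=2(w-u)^++(-2w-u)^+-2(-w-u)^+-(2w-u)^+ .$$
This function vanishes at $0$ and for $|u|\ge2w$. Its slopes on $(-2w,-w)$, $(-w,w)$ and $(w,2w)$ are $1$, $-1$ and $1$. Hence $|\psi_w(u)|\le|u|\,\mathbf 1\{|u|<2w\}$. Summing a geometric series,
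$$\Delta_T\le\sup_{u\ne0}\ \frac{n|u|}4\sum_{k:\,w_k>|u|/2}\frac1{w_k}\le n\le\Delta .$$

*Every scale causes a loss.* Draw $\xi$ uniformly. Let $Z_k$ be $\ell$ plus the sum of $e_t$ over all periods from the start of block $k$ to $T$. With $w_0=0$, identity (12) gives
$$R_T^*-R_T\ge\sum_{k=1}^L(w_k-w_{k-1})Z_k\ge\frac12\sum_{k=1}^Lw_kZ_k .$$

Condition on the policy's random choices and on all signs other than $\xi_k$. The budget at the start of block $k$ is then fixed. The number of high requests still to come takes two equally likely values that differ by $n_k$. By (13), $\mathbb EZ_k\ge n_k/2$. Some $\xi$ therefore has expected gap at least $\sum_kn_kw_k/4=Ln/16$.

*Size of $Ln$.* If the minimum defining $n$ is attained by $W/2$ or $T/10$, then $Ln\ge n\ge W/20$. Otherwise $\Delta/2\le n\le\Delta\le T/10$, and
$$Ln\ge\frac14\min\Big\{W,\ \Delta\log_2\frac T{5\Delta}\Big\}.$$
Finally, $\log_2(x/5)\ge\frac13\log(e+x)$ for $x\ge10$. ∎

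### B3. Proof of Lemma 4

We use Dudley's inequality (Vershynin 2018, Section 8.1). Let $X$ be a continuous centered process on a compact metric space with covering numbers $\mathcal N(\epsilon)$. If its increments have sub-Gaussian norm at most $\sigma$ times the distance, then for any fixed $p_0$,
$$\mathbb E\sup_p|X(p)-X(p_0)|\le C\sigma\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon .$$

Take $X=\sum_t(h_t-\mathbb Eh_t)$ on $\Omega$ with the $\ell_1$ metric. Since $|h_t(p)-h_t(p')|\le\|p-p'\|_1$, Hoeffding's inequality allows $\sigma=C'\sqrt n$ for an absolute constant $C'$.

We have $\mathcal N(\epsilon)\le(2mq/\epsilon)^m$ for $\epsilon\le mq$, and $\mathcal N(\epsilon)=1$ for larger $\epsilon$. The integral is thus at most an absolute constant times $mq\sqrt m$. Adding $\mathbb E|X(0)|\le\sqrt n$ proves the lemma. ∎

### B4. Proof of Lemma 5

All sums below are over $t>s$. Consider projected gradient descent with step $\alpha$ and arbitrary vectors $y_t$, on a closed convex set of diameter $\delta$. For every $p$ in the set (Zinkevich 2003),
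$$\sum y_t^\top(p_t-p)\le\frac{\delta^2}{2\alpha}+\frac\alpha2\sum\|y_t\|_2^2 .$$
With $y_t=\gamma_t-\tilde g_t$, $\delta=q\sqrt m$ and $\alpha=q/\sqrt T$, the right side is at most $mq\sqrt T$.

Let $a$ be the virtual reward through period $s$, and let $\varepsilon_t=h_t-\hat h_t$. We have $\tilde f_t=h_t(p_t)+p_t^\top\tilde g_t$. The subgradient inequality gives $\hat h_t(p_t)+\gamma_t^\top p_t\ge\hat h_t(\hat p)+\gamma_t^\top\hat p$. For every $p\in\Omega$, therefore,
$$\begin{aligned}
F_T(p)&=a+c_s^\top p+\sum\big[h_t(p_t)+(p_t-p)^\top\tilde g_t\big]\\
&\ge a+c_s^\top p+\sum\big[h_t(p_t)+(p_t-p)^\top\gamma_t\big]-mq\sqrt T\\
&\ge a+c_s^\top p+\sum\big[\hat h_t(\hat p)+(\hat p-p)^\top\gamma_t+\varepsilon_t(p_t)\big]-mq\sqrt T\\
&\ge a+c_s^\top\hat p+\sum\big[\hat h_t(\hat p)+\varepsilon_t(p_t)\big]-mq\sqrt T,
\end{aligned}$$
where the last step is (5). Also $v_s\le F_s(\hat p)=a+c_s^\top\hat p+\sum h_t(\hat p)$. Subtracting gives
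$$v_s-v_T\le mq\sqrt T+\sum\big[\varepsilon_t(\hat p)-\varepsilon_t(p_t)\big].$$

By Lemma 3, the last sum is at most $2bW_T+M$, where
$$M=\sum_{t=1}^T\mathbf 1\{s<t\}\big[(h_t-\bar h_t)(\hat p)-(h_t-\bar h_t)(p_t)\big].$$
The event $\{s<t\}$ is determined by $\theta_1,\dots,\theta_{t-1}$, and on this event so are $\hat p$ and $p_t$. The summands are thus martingale differences. Each has conditional variance at most $1$, because $|h_t(\hat p)-h_t(p_t)|\le1$. Hence $\mathbb EM^2\le T$. ∎

### B5. Proof of Theorem 3

Let $D=\|H-\sum_t\hat h_t\|$. Lemmas 3 and 4 give
$$\mathbb ED\le\min\{\Delta,bW\}+C_0b\sqrt{mT}. \tag{14}$$

**The bound in $\Delta$.** The gradient stage of round $j$ lowers $\hat v$ by at most $B_j+b\le2B_j$. The whole round therefore lowers it by at most $804B_j$. Proposition 1 holds after any history, so (11) remains valid on every sample path. Jensen's inequality and (14) give
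$$\mathbb E[R_T^*-R_T]\le6500\,m^5\phi(\mathbb ED+b)\le6500(C_0+1)\,m^5\phi\big(\Delta+b\sqrt{mT}\big).$$

**The bound in $W$.** Put $U=b\sqrt T+2bW$, so that $U\ge2\sqrt T$. Let round $j$ start after period $s_j$, with $s_j=T$ if it never starts. This is a stopping time. Let $M_j$ be the variable in Lemma 5 for a hypothetical uninterrupted gradient stage started after $s_j$.

Suppose $j<j^*$. Then the actual gradient stage of round $j$ ended in some period $t$, and the hypothetical run agrees with it up to $t$. Since $v$ is nonincreasing along the hypothetical run,
$$B_j\le\hat v_{s_j}-\hat v_t\le2D+v_{s_j}-v_t\le2D+U+M_j .$$
So either $B_j\le4D+2U$, or both $B_j>2U$ and $M_j>B_j/2$. The event $M_j>B_j/2$ has probability at most $4T/B_j^2$. Using both parts of (10),
$$\mathbb E\sum_{j<j^*}B_j\le4\,\mathbb E[4D+2U]+\sum_{j:B_j>2U}\frac{4T}{B_j}\le16\,\mathbb ED+8U+\frac{8T}U\le16\,\mathbb ED+10U .$$

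Since $B_{j+1}\le2B_j$, it follows that
$$\mathbb E\sum_{j\le j^*}B_j\le m^5\phi(b)+32\,\mathbb ED+20U .$$
The first inequality in (11), together with (14), now gives the bound in $W$. The $O(\cdot)$ form follows because $\phi(b)\le b\log(e+T)$. ∎

## Appendix C. Proofs of Sections 5 and 6

### C1. Proof of Theorem 4

Let $V=\min_{p\in\Omega}\{c^\top p+T\bar h(p)\}$. Weak duality gives $\mathbb ER_T^*\le V$, and taking $p=0$ gives $V\le T$.

Let $H_j=\sum_{t\in I_j}h_t$. Since $n_j\le2^j$, Lemma 4 and the definition of $\Gamma_T$ give
$$\mathbb E\|H_j-n_j\bar h\|\le2\Gamma_T+C_0b\sqrt{m2^j},\qquad\mathbb E\|\hat H_j-n_j\bar h\|\le\Gamma_T+C_0b\sqrt{m2^j}.$$

The value $v_0$ of the problem on block $j$ is at least $n_jV/T-\|H_j-n_j\bar h\|$. By Theorem 1, the expected reward in this block is at least
$$n_jV/T-O\big((\Gamma_T+2^{j/2})\log T\big).$$
The block budgets sum to at most $c$, so the policy is feasible. There are $\lceil\log_2T\rceil$ blocks, and $\sum_jn_jV/T\ge V-1$. Summing over the blocks proves the theorem. ∎

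### C2. Proof of Corollary 1

Neither $H$ nor $R_T^*$ depends on the arrival order. Apply Lemma 4 to the requests and to the samples, and apply Lemma 3 to $\bar{\mathcal P}$ and $\bar{\mathcal Q}$. This gives
$$\mathbb E\|H-\hat H\|\le C_0b\sqrt m\,\big(\sqrt T+T/\sqrt N\big)+bT\,\mathcal W(\bar{\mathcal P},\bar{\mathcal Q}).$$
Theorem 1 holds for every order, so Jensen's inequality for $\phi$ completes the proof. ∎
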